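# Tensor Completion over Changing Graphs: Dynamic Degrees of Freedom with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completion of an $m\times n\times T$ tensor of tubal rank $r$ whose rows and columns are linked by graphs that change over time. The guarantee of Wang et al. (2023) pays for $r(m+n)T$ parameters, however informative the graphs are. We replace this count by a Ky Fan norm of the graphs' low-frequency structure, pooled over time. The new bound holds for all dynamic graphs and unitary transforms, needs only finite noise variance, and is attained in polynomial time. For delocalized eigenvectors and noise at least as large as the signal, we prove lower bounds that match up to logarithms for commuting graphs and for broad families of switching and drifting graphs. These rates show that a changing graph can be more informative than a static one. For $k$ communities redrawn every $s$ periods, the minimax parameter count is $k(T+rs)$, whereas frozen communities cost $krT$.

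## 1. Introduction

Low-rank tensor completion (TC) estimates an array from $N$ noisy entries. When the third mode is time, one often also knows which users or items are similar in each period. Wang et al. (2023) model this information by dynamic graphs and penalize a weighted tensor nuclear norm. For $m\ge n$ and $d=(m+n)T$, their main theorem gives, with high probability,

$$
\frac{\|\check{\mathcal X}-\mathcal X^*\|_F^2}{mnT}\lesssim \alpha^2\max\{\sigma^2,1\}\,\frac{rmT\log d}{N}. \tag{1}
$$

Here $\sigma$ is the noise level and $\alpha$ is a graph-weighted maximum norm of $\mathcal X^*$.

The graphs enter (1) only through $\alpha$, so the sample size must still exceed the ambient count $rmT$. The bound also says little about how the graphs move. This raises three questions:

- What quantity should replace $rmT$?
- Is a dynamic problem as hard as the sum of its static snapshots?
- When is the resulting rate optimal?

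Our contributions are as follows.

1. We define the *dynamic degrees of freedom* of a pair of graph sequences and prove an error bound in terms of it (Theorem 2). This count never exceeds $r(m+n)T$, and it can be free of $m$ and $n$.
2. We show that the count is subadditive over time. It can be smaller than the sum of the static counts by a factor of order $r$.
3. We prove a minimax lower bound on the class defined by $r$ and $\alpha$ (Theorem 3). For delocalized eigenvectors it is tight up to logarithms when the graphs commute, which includes the windowed model of Wang et al. It is also tight for independently relabeled graphs of moderate bandwidth (Theorem 4).
4. We give a second estimator for slowly drifting graphs (Theorem 5). For tight communities, moving one user per community at each change already yields the full gain.

Section 2 fixes notation. Sections 3 and 4 introduce the complexity measures and the algorithm. Section 5 states the guarantees, Section 6 works out examples, and Section 7 concludes. Proofs are in the appendix.

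### 1.1 Relevant Literature

#### 1.1.1 Low-rank Tensor Completion

We use the transformed t-SVD of Kernfeld et al. (2015). Without graphs, Zhang and Aeron (2017) study exact recovery, and Shang et al. (2026) study inference from noisy entries. Bounds of the form (1) go back to the matrix theory of Negahban and Wainwright (2012). Spectral thresholding of an unbiased estimate, on which we build, was analyzed by Koltchinskii et al. (2011).

#### 1.1.2 Matrix/tensor Completion with Graph Information

Rao et al. (2015) prove the matrix analogue of (1). The closest minimax theory is that of Koltchinskii and Rangel (2013), for a low-rank kernel on one static graph. We borrow from them the truncation in the Laplacian eigenbasis and the use of random signs to keep hard instances bounded. Yang and Ma (2026), Li and Ng (2026), and Agarwal et al. (2026) reduce the dimension using side-information subspaces. The last of these also treats projected blocks separately. Our robust averaging step is due to Minsker (2018).

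In these works each mode has one fixed graph or subspace. Our new results concern a transform that mixes periods with *different* graphs. Low rank in frequency and smoothness in time then restrict each other, in the spirit of the uncertainty principle of Donoho and Stark (1989). We know of no earlier upper or lower bounds that capture this effect.

## 2. Notations and Preliminaries

### 2.1 Notations

Let $m,n\ge2$, $1\le r\le\min(m,n)$ and $D=mnT$. The frontal slices of $\mathcal X$ are $X_t$. We write $\|\mathcal X\|_2=\|\mathcal X\|_F/\sqrt D$, with the same $D$ for tensors of any size. For a matrix, $\|\cdot\|$ is the spectral norm. The Ky Fan norm $\|\cdot\|_{(r)}$ is the sum of the $r$ largest singular values. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants.

### 2.2 Tensor Singular Value Decomposition

Fix a unitary $T\times T$ matrix $M$ and put $\widehat X_\omega=\sum_tM_{\omega t}X_t$. The tubal rank is $\max_\omega\operatorname{rank}\widehat X_\omega$.

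Fix also a partition of the periods into *blocks* $\beta$ over which $M$ is block diagonal. A single block is always allowed. Call $M$ *flat* if $|M_{\omega t}|^2\le2/|\beta|$ within each block. The Fourier and cosine transforms, their windowed versions, and the identity are flat.

### 2.3 Problem Formulation

We observe $N$ i.i.d. pairs $(e_i,y_i)$. The position $e_i$ is uniform among the $D$ entries, $\mathbb E[y_i\mid e_i]=\mathcal X^*_{e_i}$, and $\operatorname{Var}(y_i\mid e_i)\le\sigma^2$. We assume $\|\mathcal X^*\|_\infty\le a$ and set $\nu=a^2+\sigma^2$.

## 3. Tensor Completion with Dynamic Graph Information

### 3.1 Dynamic Graph Based Side Information

Let $L_t$ and $L'_t$ be the Laplacians of the row and column graphs in period $t$, with arbitrary nonnegative edge weights. In the notation of Wang et al., we normalize $\lambda_1=1$ and absorb $\lambda_{\mathcal G}$ and the window aggregation into the weights. Define

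$$
X_t^\sharp=(I+L_t)^{1/2}X_t(I+L_t')^{1/2},\qquad \alpha(\mathcal X)=\|\mathcal X^\sharp\|_\infty ,
$$

$$
\mathscr F=\{\mathcal X:\ \text{tubal rank}\le r,\ \alpha(\mathcal X)\le\alpha\}.
$$

This is their complexity measure with symmetric square roots. Remark 2 treats the other conventions.

The matrix $(I+L)^{-1/2}=\pi^{-1/2}\int_0^\infty z^{-1/2}e^{-z}e^{-zL}\,dz$ is doubly stochastic. Hence $\|\mathcal X\|_\infty\le\alpha(\mathcal X)$, and on $\mathscr F$ we take $a=\alpha$.

### 3.2 Dynamic Degrees of Freedom

For each $t$, choose orthonormal eigenbases of $L_t$ and $L_t'$ that contain the normalized constant vector. Their elements are the row *atoms* $\phi$ and the column atoms $\psi$.

A *cell* of period $t$ is a pair $(\phi,\psi)$. Its weight is $w=(1+\lambda)(1+\lambda')$, where $\lambda,\lambda'$ are the two eigenvalues. Given cutoffs $\Lambda=(\Lambda_t)\in(0,\infty]^T$, a cell is *active* if $w\le\Lambda_t$. Let $\mathcal P$ be the orthogonal projection that maps each slice onto the span of its active matrices $\phi\psi^\top$.

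The *load* $J_t(\phi,\Lambda_t)$ is the number of active cells of period $t$ that contain $\phi$. Column loads $J'_t$ are defined likewise. The constant atom has the largest load in every period. Put

$$
G_t=\sum_\phi J_t(\phi,\Lambda_t)\,\phi\phi^\top,\qquad G'_t=\sum_\psi J'_t(\psi,\Lambda_t)\,\psi\psi^\top,\qquad b(\Lambda)=\frac1T\sum_t\frac1{\Lambda_t}.
$$

**Definition 1 (dynamic degrees of freedom).**

$$
\mathrm{df}(\Lambda)=\sum_\omega\left(\Big\|\sum_t|M_{\omega t}|^2G_t\Big\|_{(r)}+\Big\|\sum_t|M_{\omega t}|^2G'_t\Big\|_{(r)}\right).
$$

The triangle inequality gives

$$
\mathrm{df}(\Lambda)\le\sum_t\big(\|G_t\|_{(r)}+\|G_t'\|_{(r)}\big)\le r(m+n)T. \tag{2}
$$

The middle term is the sum of the static counts. In Definition 1 the Ky Fan norm is taken *after* pooling over time, so different periods compete for the same $r$ directions.

### 3.3 Persistent Atoms

Equal eigenvectors from different periods may be declared to be the same atom. We always do so for the constant vector. An atom has load zero in the periods to which it does not belong.

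**Definition 2 (persistent count).** In each block $\beta$, add the $r$ largest pooled row loads $\sum_{t\in\beta}J_t(\phi,\Lambda_t)$ and the $r$ largest pooled column loads. Let $h(\Lambda)$ be the total over all blocks, and put

$$
\Psi=\inf_\Lambda\left\{\alpha^2b(\Lambda)+\frac{\nu\,h(\Lambda)}N\right\}.
$$

## 4. Estimation Algorithm

### 4.1 Filtering and Robust Truncation

We describe the method for any linear map $\mathcal H:\mathbb R^{m\times n\times T}\to\mathbb C^{m_0\times n_0\times T}$ with $m_0\le m$ and $n_0\le n$. The main case is $\mathcal H=\mathcal P$.

Let $Q_{\omega e}$ be the $\omega$-th transformed slice of the image under $\mathcal H$ of the basis tensor at position $e$. Define

$$
A_\omega=\sum_eQ_{\omega e}Q_{\omega e}^*,\qquad A'_\omega=\sum_eQ_{\omega e}^*Q_{\omega e},\qquad \delta_\omega=\|A_\omega\|_{(r)}+\|A'_\omega\|_{(r)}.
$$

Put $\ell=3\log d$. For matrices $W_1,\dots,W_N$ and $v>0$, let $\operatorname{avg}_v(W_i)$ be their average after the singular values of each $W_i$ have been capped at $\sqrt{Nv/\ell}$.

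**Algorithm 1.** For each frequency $\omega$:

1. Let $U,V$ project onto the $r$ leading eigenvectors of $A_\omega,A'_\omega$, or onto all of them if there are fewer than $r$.
2. Form $W_i=\sqrt D\,y_iQ_{\omega e_i}$, $W_i''=(I-U)W_i(I-V)$ and $W_i'=W_i-W_i''$.
3. Compute $Y_\omega=\operatorname{avg}_{\nu\delta_\omega}(W'_i)+\operatorname{avg}_{\nu\delta_\omega/r}(W''_i)$. In the first average, treat each $W'_i$ as one long vector. If $\delta_\omega=0$, set $Y_\omega=0$.
4. Replace $Y_\omega$ by a best rank-$r$ approximation.

Return the tensor $\check{\mathcal Z}$ whose transformed slices are $\sqrt D$ times these matrices.

### 4.2 Choice of the Cutoffs

Put $B=\alpha^2N/(\nu T)$. For a set $R$ of row atoms, write $J_t(R,z)=\sum_{\phi\in R}J_t(\phi,z)$. If $R$ contains the constant, let $\Lambda_t(R)$ be the largest $z\in\{2^j:j\in\mathbb Z\}$ with $zJ_t(R,z)\le B$. It exists because $J_t(R,z)=0$ for $z<1$ and $J_t(R,z)\ge1$ for $z\ge1$.

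In each block $\beta$, start with $R$ containing only the constant. Then, $r-1$ times, add an atom $\phi\notin R$ that maximizes $\sum_{t\in\beta}J_t(\phi,\Lambda_t(R))$. Call the final set $R_\beta$ and the final cutoffs $\Lambda^{\rm row}$. Obtain $\Lambda^{\rm col}$ in the same way, and put $\Lambda_t^\circ=\min(\Lambda_t^{\rm row},\Lambda_t^{\rm col})$.

**Lemma 1.** With $b^*=\max\{b(\Lambda^{\rm row}),b(\Lambda^{\rm col})\}$,

$$
\tfrac12\alpha^2b^*\le\Psi\le\alpha^2b(\Lambda^\circ)+\nu h(\Lambda^\circ)/N\le14\,\alpha^2b^* .
$$

### 4.3 Computational Complexity

For $\mathcal H=\mathcal P$, a direct implementation of Algorithm 1 takes $O((N+T)T(m+n)^3)$ arithmetic operations. The cutoff rule also runs in polynomial time. No nonconvex iteration is needed.

## 5. Theoretical Analysis

### 5.1 An Oracle Inequality for Linear Filters

**Theorem 1.** For every $x\ge1$, with probability at least $1-d^{-x}$, all tensors $\mathcal Z$ of tubal rank at most $r$ satisfy

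$$
\|\check{\mathcal Z}-\mathcal Z\|_2\le2\|\mathcal Z-\mathcal H\mathcal X^*\|_2+17x\sqrt{\frac{\nu\log d}{N}\sum_\omega\delta_\omega}.
$$

### 5.2 Main Theorem

**Theorem 2.** Let the dynamic graphs, the unitary transform and the cutoffs be arbitrary. Suppose that $\mathcal X^*$ has tubal rank at most $r$ and $\|(X_t^*)^\sharp\|_F^2\le mn\alpha^2$ for all $t$. Both conditions hold on $\mathscr F$. Run Algorithm 1 with $\mathcal H=\mathcal P$, and let $\check{\mathcal X}$ be the real part of its output. Then, with probability at least $1-1/d$,

$$
\frac{\|\check{\mathcal X}-\mathcal X^*\|_F^2}{mnT}\le C\left\{\alpha^2b(\Lambda)+\frac{\nu\,\mathrm{df}(\Lambda)\log d}{N}\right\}. \tag{3}
$$

The same bound holds in expectation.

**Remark 1.** Taking $\Lambda_t=\infty$ gives $\nu r(m+n)T\log d/N$. On $\mathscr F$, in the normalization $\alpha\ge1$, this implies (1) for our estimator, without the assumption of sub-exponential noise. Finite cutoffs can remove $m$ and $n$ from the count altogether, as Section 6 shows.

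**Remark 2.** Two conventions in Wang et al. need comment.

First, their formulas attach the Laplacians to transformed slices, while their pairwise-distance identity attaches them to periods. The two readings agree when the blocks of $M$ are the windows on which the graphs are held fixed. We call this the *windowed model*. For a general $M$ under the first reading, let $\mathcal P$ act on the transformed slices with a common cutoff. The same proof gives (3), with the middle term of (2) in place of $\mathrm{df}$.

Second, they take the maximum norm after rotating $X_t^\sharp$ into the eigenbases. That version of $\alpha$ also implies the Frobenius condition of Theorem 2. It does not bound the entries, however, and such a bound is necessary.

To see this, take $T=1$, $m=n$, path graphs, and let $X^*$ have a single nonzero entry $\pm m$ in its corner. The rotated $\alpha$ lies in $[1,10]$. A sample of size $\lfloor m^2/2\rfloor$ misses the corner with probability at least $1/2$. So for one of the two signs, any estimator has per-entry squared error at least $1$ with probability at least $1/4$. The right side of (1), in contrast, tends to zero.

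### 5.3 Minimax Optimality

Assume now that the noise is $N(0,\sigma^2)$ with $\sigma\ge\alpha$. Define

$$
\mathfrak R=\inf_{\check{\mathcal X}}\sup_{\mathcal X^*\in\mathscr F}\mathbb E\|\check{\mathcal X}-\mathcal X^*\|_2^2 .
$$

Let $\mu\ge1$ be the largest value of $m\|\phi\|_\infty^2$ or $n\|\psi\|_\infty^2$ over all atoms.

**Theorem 3.** For all dynamic graphs and unitary transforms,

$$
\mathfrak R\ge\frac{\Psi}{896\,\mu^2\log(8D)}.
$$

**Theorem 4.** Let $M$ be flat and fix the cutoffs. Then $\mathrm{df}(\Lambda)\le C\chi\,h(\Lambda)$ in each of the following cases.

**(a) Commuting graphs.** Within each block, the $L_t$ commute with one another and so do the $L'_t$. The atoms are common eigenvectors. Then $\chi=1$.

**(b) Independent switching.** There is one block, and the periods are divided into regimes. Each regime has its own arbitrary pair of graphs, relabeled by uniform permutations that are independent across regimes. Each regime also has its own nonconstant atoms. If at most $p$ row atoms and $p'$ column atoms have positive load in any period, then with probability at least $1-2/d$,

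$$
\chi=\log d+\frac{rp}m+\frac{rp'}n .
$$

**(c) Arbitrary graphs.** Each block contains at most $K$ distinct pairs of graphs, and equal pairs share their atoms. Then $\chi=\min(r,K)$.

Consequently, with $\chi$ evaluated at $\Lambda^\circ$,

$$
\frac{c\,\Psi}{\mu^2\log d}\le\mathfrak R\le C\chi\,\Psi\log d ,
$$

and the upper bound is attained in polynomial time.

**Remark 3.** Case (a) contains the windowed model. It also contains Cayley graphs of fixed abelian groups whose generators and weights change arbitrarily from period to period. For these, the real Fourier basis gives $\mu\le2$.

When the graphs drift slowly, their low-frequency spaces are nearly parallel, and $\mathrm{df}$ can exceed $h$. A change of coordinates removes this loss from the variance term.

**Theorem 5.** Let $M$ be flat with one block. Suppose that the row atoms with positive load are linearly independent, and likewise for the columns. Let $\Phi,\Phi'$ be the matrices with these atoms as columns, and put $\kappa=\|\Phi^+\|\,\|\Phi'^+\|$, where $+$ denotes the pseudoinverse. Under the assumptions of Theorem 2, a polynomial-time estimator satisfies

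$$
\mathbb E\|\check{\mathcal X}-\mathcal X^*\|_2^2\le C\left\{\kappa^2\alpha^2b(\Lambda)+\frac{\nu\,h(\Lambda)\log d}N\right\}.
$$

## 6. Examples

Let $m=n$, $\sigma\ge\alpha$, $k\ge2$ and $r\le k$. Let $M$ be the Fourier transform over all $T$ periods. There are $K=T/s$ regimes of length $s$, and the row and column graphs follow the same rule.

We use one observation twice. For any cutoffs, at least half of the periods have $\Lambda_t\ge1/(2b(\Lambda))$. Hence some regime contains at least $s/2$ such periods.

### 6.1 Changing Communities

Each graph consists of $k$ equal cliques, weighted so that the nonzero eigenvalue is $g\ge N$. Products of real Fourier bases give $\mu\le4$.

With $\Lambda_t=g$, the constant atom has pooled load $kT$. Every other active atom has pooled load $ks$. Thus

$$
h=2k\,(T+(r-1)s),\qquad \alpha^2b\le\nu/N .
$$

For arbitrary cutoffs, either $b>1/2$, or the observation above gives $h\ge k(T+(r-1)s)$. So $\Psi$ is of order $\min\{\alpha^2,\nu k(T+rs)/N\}$. The zero estimator has risk at most $\alpha^2$. Theorems 2–5 therefore give the following rates, up to logarithms and capped at $\alpha^2$.

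| Communities | Conditions | Minimax risk |
|---|---|---|
| Frozen ($s=T$) | none | $\nu\,krT/N$ |
| Redrawn uniformly every $s$ periods | $rk\le m$; with high probability | $\nu\,k(T+rs)/N$ |
| Slowly migrating | $m\ge Kk$, $g\ge\kappa^2N$ | $\nu\,k(T+rs)/N$ |

In all three cases the parameter count in (1) is $rmT$.

In the last row, the communities are indexed by $\mathbb Z_k$. At each change, one previously unmoved vertex passes from each community $z$ to $z+1$. We check the independence that Theorem 5 requires.

Let $z_q(u)$ be the community of $u$ in regime $q$. Suppose that $c+\sum_qf_q(z_q(u))=0$ for all $u$, where each $f_q$ has mean zero on $\mathbb Z_k$. Every community keeps an unmoved vertex, so $c=0$ and $\sum_qf_q=0$. The vertices moved at the $l$-th change then show that $F_l=\sum_{q\le l}f_q$ satisfies $F_l(z)=F_l(z+1)$. Since $F_l$ has mean zero, it vanishes. Hence every $f_q$ vanishes.

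### 6.2 Graphs without a Spectral Gap

Let each regime use a uniformly relabeled cycle with edge weight $(m/k)^2$. Then $\mu\le2$. The eigenvalue of frequency $j$, for $|j|\le m/2$, lies in $[16(j/k)^2,40(j/k)^2]$. Put

$$
\varepsilon=\frac{\nu k(T+rs)}{\alpha^2N},
$$

and assume $\varepsilon\le1$ and $rk\varepsilon^{-1/3}\le m$.

With $\Lambda_t=\varepsilon^{-2/3}$, the number of active atoms and every load in a period are at most $2k\varepsilon^{-1/3}$. Theorems 2 and 4(b) give $\mathfrak R\lesssim\alpha^2\varepsilon^{2/3}\log^2d$ with high probability over the graphs.

Conversely, when $\Lambda_t\ge22$, each of the $r$ lowest atoms has load at least $c\min(m,k\sqrt{\Lambda_t})$. So if $b\le\varepsilon^{2/3}/44$, the observation above gives $\nu h/N\ge c\alpha^2\varepsilon^{2/3}$. Hence $\Psi\ge c\alpha^2\varepsilon^{2/3}$.

The minimax rate is therefore $\alpha^2\varepsilon^{2/3}$ up to logarithms. Freezing the graphs raises it by a factor of order $\min(r,K)^{2/3}$, as long as the stated conditions still hold.

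## 7. Conclusion

The ambient count in (1) can be replaced by the dynamic degrees of freedom. When the transform mixes periods, the cost of rank is governed by how long individual smooth directions persist. The gain arises because low tubal rank and smoothness on changing graphs are jointly more restrictive than on a fixed graph. Theorem 1 quantifies the price when these assumptions hold only approximately.

Our guarantees concern a new estimator, and our lower bound needs $\sigma\ge\alpha$ and is sharp only for small $\mu$. For completely arbitrary noncommuting graphs, the upper and lower bounds may still differ by a factor $\min(r,K)$. Closing this gap remains open.

## Appendix: Proofs

We use two results of Tropp (2012).

**(T1)** If $H$ is a fixed Hermitian matrix and the $Y_i$ are independent random Hermitian matrices, then

$$
\mathbb E\operatorname{tr}\exp\Big(H+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Y_i}\Big).
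$$

**(T2)** If the $Y_q$ are independent $m\times m$ matrices with $0\preceq Y_q\preceq uI$, then

$$
\mathbb P\Big(\Big\|\sum_qY_q\Big\|\ge z\Big)\le m\exp\frac{(e-1)\|\sum_q\mathbb EY_q\|-z}{u}.
$$

### A.1 Proof of Theorem 1

The following lemma is a version of Minsker's (2018) bound. We include its proof.

**Lemma 2.** Let $W_i$ be i.i.d. copies of a complex $n_1\times n_2$ matrix $W$ with $\|\mathbb EWW^*\|\le v$ and $\|\mathbb EW^*W\|\le v$. For $x\ge1$, with probability at least $1-(n_1+n_2)e^{-x\ell}$,

$$
\|\operatorname{avg}_v(W_i)-\mathbb EW\|\le2x\sqrt{v\ell/N}.
$$

*Proof.* Put $\tau=\sqrt{Nv/\ell}$, $f(z)=\max(-1,\min(z,1))$, and

$$
H_i=\frac1\tau\begin{pmatrix}0&W_i\\W_i^*&0\end{pmatrix}.
$$

Then $f(H_i)$ has the same form, with $W_i$ replaced by its capped version. For all real $z$ we have $e^{f(z)}\le1+z+z^2$. Operator monotonicity of the logarithm gives

$$
\log\mathbb Ee^{f(H_i)}\preceq\mathbb EH_i+\mathbb EH_i^2\preceq\mathbb EH_i+(\ell/N)I .
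$$

By (T1), the matrix $S=\sum_i(f(H_i)-\mathbb EH_i)$ satisfies $\mathbb E\operatorname{tr}e^S\le(n_1+n_2)e^\ell$. Markov's inequality gives $\lambda_{\max}(S)\le(1+x)\ell\le2x\ell$ with the stated probability. Finally, $\tau\lambda_{\max}(S)/N$ is the norm to be bounded. ∎

Fix $\omega$ and let $W$ be as in Algorithm 1. Since $\mathbb E[y^2\mid e]\le\nu$,

$$
\mathbb EW=D^{-1/2}\widehat{(\mathcal H\mathcal X^*)}_\omega,\qquad \mathbb EWW^*\preceq\nu A_\omega,\qquad \mathbb EW^*W\preceq\nu A'_\omega .
$$

The decomposition $W'=UW+(I-U)WV$ is orthogonal. Therefore

$$
\mathbb E\|W'\|_F^2\le\nu\operatorname{tr}(UA_\omega)+\nu\operatorname{tr}(VA'_\omega)=\nu\delta_\omega .
$$

The eigenvalues of $A_\omega$ and $A'_\omega$ beyond the $r$-th are at most $\delta_\omega/r$. So both second-moment matrices of $W''$ have norm at most $\nu\delta_\omega/r$.

Apply Lemma 2 to the vectorized $W'$ and to $W''$, at every frequency. The total failure probability is at most

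$$
T(mn+1+m+n)e^{-x\ell}\le d^{2-3x}\le d^{-x}.
$$

Outside the failure event, $Y_\omega=\mathbb EW+R_\omega+S_\omega$, where

$$
\|R_\omega\|_F\le\eta_\omega,\qquad \|S_\omega\|\le\eta_\omega/\sqrt r,\qquad \eta_\omega=2x\sqrt{\nu\ell\delta_\omega/N}.
$$

Put $Z=D^{-1/2}\widehat Z_\omega$. Let $\Delta$ be the rank-$r$ truncation of $Y_\omega$ minus $Z$. Optimality of the truncation gives $\|\Delta\|_F^2\le2\operatorname{Re}\langle\Delta,Y_\omega-Z\rangle$. Since $\operatorname{rank}\Delta\le2r$, we also have $|\langle\Delta,S_\omega\rangle|\le\sqrt{2r}\,\|\Delta\|_F\|S_\omega\|$. Hence

$$
\|\Delta\|_F\le2\|Z-\mathbb EW\|_F+2(1+\sqrt2)\eta_\omega .
$$

Take the Euclidean norm over $\omega$. Unitarity of $M$ and the inequality $4\sqrt3(1+\sqrt2)<17$ complete the proof. ∎

### A.2 Proof of Theorem 2

The sums defining $A_\omega$ and $A'_\omega$ do not change if the standard basis of the tensor space is replaced by another real orthonormal basis. Use the tensors that equal $\phi\psi^\top$ in one period $t$ and vanish elsewhere.

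For $\mathcal H=\mathcal P$, an active cell contributes $|M_{\omega t}|^2\phi\phi^\top$ to $A_\omega$, and an inactive cell contributes nothing. Thus $A_\omega=\sum_t|M_{\omega t}|^2G_t$. The same argument applies to $A'_\omega$, so $\sum_\omega\delta_\omega=\mathrm{df}(\Lambda)$.

The coefficient of $X_t^\sharp$ on a cell is $\sqrt w$ times that of $X_t$. Inactive cells have $w>\Lambda_t$, so

$$
\|\mathcal X^*-\mathcal P\mathcal X^*\|_2^2\le\frac1D\sum_t\frac{\|(X_t^*)^\sharp\|_F^2}{\Lambda_t}\le\alpha^2b(\Lambda). \tag{4}
$$

Apply Theorem 1 with $\mathcal Z=\mathcal X^*$ and $x=1$. Taking real parts does not increase the error. Integrating the tail bound over $x\ge1$ gives the statement in expectation. ∎

### A.3 Proof of Lemma 1

Fix a block $\beta$. Write $\phi_1,\dots,\phi_r$ for the chosen atoms in order, with $\phi_1$ constant, and put $R_l=\{\phi_1,\dots,\phi_l\}$. The cutoffs $\Lambda_t(R_l)$ are nonincreasing in $l$. Define

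$$
\Sigma=\sum_{t\in\beta}\frac B{\Lambda_t^{\rm row}},\qquad u_l=\sum_{t\in\beta}J_t(\phi_l,\Lambda_t(R_{l-1}))\quad(2\le l\le r).
$$

We first show that $\sum_lu_l\le4\Sigma$. Fix $t$ and a power of two $z$. Consider the steps $l$ at which $\Lambda_t(R_{l-1})=z$, and let $l^*$ be the last of them.

- The steps before $l^*$ contribute at most $J_t(R_{l^*-1},z)\le B/z$ in period $t$.
- Step $l^*$ contributes at most $J_t(\phi_1,z)\le B/z$.

Summing over powers of two $z\ge\Lambda_t^{\rm row}$ gives at most $4B/\Lambda^{\rm row}_t$. This proves the claim.

At the final cutoffs, the atoms of $R_\beta$ have total pooled load at most $\Sigma$. An atom outside $R_\beta$ has pooled load at most $u_l$ for every $l$, by the greedy rule and monotonicity of the cutoffs.

Now take any $r$ atoms. One of them can be bounded by the load of the constant, which is at most $\Sigma$. Among the other $r-1$, those in $R_\beta$ contribute at most $\Sigma$, and the rest at most $\sum_lu_l$. The total is at most $6\Sigma$.

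The same holds for columns, and lowering cutoffs lowers loads. So $h(\Lambda^\circ)\le12BTb^*$ and $b(\Lambda^\circ)\le2b^*$. Since $\nu BT/N=\alpha^2$, the upper bound follows.

For the lower bound, maximality of the cutoff gives

$$
J_t(R_\beta,2\Lambda_t^{\rm row})>\frac B{2\Lambda_t^{\rm row}}. \tag{5}
$$

Consider any $\Lambda_t$, and compare it with $2\Lambda_t^{\rm row}$. In either case,

$$
B/\Lambda_t+J_t(R_\beta,\Lambda_t)\ge B/(2\Lambda_t^{\rm row}).
$$

Sum over $t$ and multiply by $\nu/N$ to get $\Psi\ge\alpha^2b(\Lambda^{\rm row})/2$. The column case is identical. ∎

### A.4 Proof of Theorem 3

By symmetry, assume $b^*=b(\Lambda^{\rm row})$, and write $\Lambda=\Lambda^{\rm row}$. For $t\in\beta$, let $\mathcal C_t$ be the set of cells of period $t$ with row atom in $R_\beta$ and weight at most $2\Lambda_t$. By (5), $|\mathcal C_t|>B/(2\Lambda_t)$.

Put $\theta^2=1/(8\mu^2\log(8D))$. For a sign vector $\xi$, define

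$$
X_t^\xi=\theta\alpha\sqrt{\frac{mn}{2\Lambda_t|\mathcal C_t|}}\sum_{(\phi,\psi)\in\mathcal C_t}\xi_{t\phi\psi}\,\phi\psi^\top .
$$

**Membership in $\mathscr F$.** All slices in block $\beta$ have their columns in the span of $R_\beta$. The transformed slices of that block are linear combinations of them. So the tubal rank is at most $r$.

For uniform signs, each entry of $(\mathcal X^\xi)^\sharp$ is a Rademacher sum. Its squared coefficients add up to at most

$$
\frac{\theta^2\alpha^2mn}{2\Lambda_t|\mathcal C_t|}\cdot|\mathcal C_t|\cdot2\Lambda_t\cdot\frac{\mu^2}{mn}=\theta^2\mu^2\alpha^2 .
$$

Hoeffding's inequality and a union bound give $\mathbb P(\alpha(\mathcal X^\xi)>\alpha)\le2D(8D)^{-4}\le1/4$. Call $\xi$ *good* if $\mathcal X^\xi\in\mathscr F$. At least three quarters of the sign vectors are good.

**Testing.** Write $\mathcal X^\xi=\sum_j\xi_j\mathcal B_j$, with one tensor $\mathcal B_j$ per cell. These tensors are orthogonal, and

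$$
\|\mathcal B_j\|_2^2\le\frac{\theta^2\alpha^2}{TB}=\frac{\theta^2\nu}N,\qquad \sum_j\|\mathcal B_j\|_2^2=\frac{\theta^2\alpha^2b^*}2 .
$$

Suppose two sign vectors differ only at $j$. The Kullback–Leibler divergence between their data distributions is

$$
2N\|\mathcal B_j\|_2^2/\sigma^2\le4\theta^2\le1/2,
$$

because $\nu\le2\sigma^2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We now follow Assouad's argument (see Tsybakov 2009), restricted to good vectors. For any estimator, put $\check\xi_j=\langle\check{\mathcal X},\mathcal B_j\rangle/\|\mathcal B_j\|_F^2$. Its loss is at least $\sum_j\|\mathcal B_j\|_2^2(\check\xi_j-\xi_j)^2$.

Since $(z-1)^2+(z+1)^2\ge2$, the two expectations of $(\check\xi_j-\xi_j)^2$ over such a pair sum to at least $1$. For each $j$, at least half of the pairs have both members good. Averaging over $\xi$ and using Lemma 1 gives

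$$
\mathfrak R\ge\frac14\sum_j\|\mathcal B_j\|_2^2=\frac{\theta^2\alpha^2b^*}8\ge\frac{\theta^2\Psi}{112}.\qquad∎
$$

### A.5 Proof of Theorem 4

Flatness gives

$$
\mathrm{df}(\Lambda)\le2\sum_\beta\left(\Big\|\sum_{t\in\beta}G_t\Big\|_{(r)}+\Big\|\sum_{t\in\beta}G'_t\Big\|_{(r)}\right).
$$

It suffices to treat the rows of one block. Put $G=\sum_{t\in\beta}G_t$, and let $h_0$ be the sum of the $r$ largest pooled row loads.

**(a)** The atoms diagonalize $G$, and the pooled loads are its eigenvalues. So $\|G\|_{(r)}=h_0$.

**(b)** Remove from $G$ the $r$ atoms of largest pooled load, including the constant. The removed part has trace $h_0$.

The remainder is $\sum_q\Pi_qC_q\Pi_q^\top$, where $\Pi_q$ is the random permutation of regime $q$. The matrices $C_q$ are deterministic, with $0\preceq C_q\preceq(h_0/r)I$ and $C_q\mathbf 1=0$. In each period the total load is at most $p$ times that of the constant, so $\sum_q\operatorname{tr}C_q\le ph_0$. By permutation symmetry,

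$$
\mathbb E\,\Pi_qC_q\Pi_q^\top=\frac{\operatorname{tr}C_q}{m-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}m\Big).
$$

By (T2), with probability at least $1-1/d$, the remainder has spectral norm at most $4ph_0/m+2(h_0/r)\log d$. On that event,

$$
\|G\|_{(r)}\le h_0\,(1+4rp/m+2\log d).
$$

**(c)** The norm $\|G_t\|$ equals the load of the constant in period $t$. Hence $\|G\|_{(r)}\le r\sum_t\|G_t\|\le rh_0$. Alternatively, split the block into at most $K$ groups with equal graphs. By (a), each group contributes at most $h_0$.

The final assertion follows from Theorem 2 at $\Lambda^\circ$, Lemma 1 and Theorem 3. In case (b), $\Lambda^\circ$ depends only on eigenvalues and atom labels, so it does not depend on the permutations. ∎

### A.6 Proof of Theorem 5

Define

$$
(\mathcal H\mathcal X)_t=\Phi^+(\mathcal P\mathcal X)_t(\Phi'^+)^\top,\qquad Z_t=\Phi^+X_t^*(\Phi'^+)^\top .
$$

The multipliers do not depend on $t$, so $\mathcal Z$ has tubal rank at most $r$. By (4),

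$$
\|\mathcal Z-\mathcal H\mathcal X^*\|_2\le\kappa\alpha\sqrt{b(\Lambda)}.
$$

By linear independence, $\mathcal H$ sends an active cell $\phi\psi^\top$ to the coordinate matrix indexed by $(\phi,\psi)$. It sends inactive cells to zero. As in A.2, $A_\omega$ is therefore diagonal, with entries $\sum_t|M_{\omega t}|^2J_t(\phi,\Lambda_t)$. The same holds for $A'_\omega$. Flatness gives $\sum_\omega\delta_\omega\le2h(\Lambda)$.

For a coefficient tensor $\mathcal Y$, put $(\mathcal S\mathcal Y)_t=\sum\mathcal Y_{\phi\psi t}\,\phi\psi^\top$, where the sum runs over the active cells of period $t$. Those cells are orthonormal, so $\mathcal S$ is a contraction. Also $\mathcal S\mathcal H=\mathcal P$.

Run Algorithm 1 with $\mathcal H$, and set $\check{\mathcal X}=\operatorname{Re}\mathcal S\check{\mathcal Z}$. Then

$$
\|\check{\mathcal X}-\mathcal X^*\|_2\le\|\check{\mathcal Z}-\mathcal Z\|_2+\|\mathcal Z-\mathcal H\mathcal X^*\|_2+\|\mathcal P\mathcal X^*-\mathcal X^*\|_2 .
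$$

Apply Theorem 1 and (4), note that $\kappa\ge1$, and integrate the tail bound. ∎
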